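# Worst-Case Target Detection in Distributed MIMO Radar: A Square-Root Law for Pulses and Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the block-sparse model of distributed MIMO radar, each target has a separate unknown reflectivity on every transmit/receive path. The uniform recovery guarantee of Li and Petropulu needs every path to resolve the whole grid. For $N_1$ locations and $N_2$ velocities in the plane, this takes $N_1$ delay bins and more than $N_2/2$ pulses. This paper determines how far these requirements can be lowered when only the cells of the $K$ targets are sought. For sufficiently large grids, bounded dynamic range and no Doppler aliasing, on the order of $\sqrt{KN_1}$ delay bins and $\sqrt{KN_2}$ pulses are necessary, whatever the antenna placement, waveforms and decoder. These amounts suffice with $\mathcal O(\sqrt K)$ antennas. For the pulses we also find the constant. Let $\Gamma$ be the velocity grid step measured in Doppler resolution cells. When the grid size, dynamic range and signal-to-noise ratio are allowed to grow polynomially in $K$, the sharp threshold is $K=\pi\Gamma^2/4$. Above $5\pi\Gamma^2/16$, noise exponentially small in $K$ prevents detection even if no reflector is stronger than the target sought.

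**Index Terms**

Distributed MIMO radar, block sparsity, support recovery, resolution limits, phase transition, geometry of numbers.

## I. INTRODUCTION

A multiple-input multiple-output (MIMO) radar with widely separated antennas views each target from many aspects. The reflectivity changes with the aspect, so the paths share the locations and velocities of the targets but not their amplitudes. After discretization, target estimation becomes a block-sparse recovery problem with a block diagonal measurement matrix [1], [2].

Li and Petropulu [1] obtained a uniform guarantee for this problem through the restricted isometry property (RIP). They require on the order of $K^2\log N$ samples per pulse for $K$ targets on an $N$-point grid. Their condition on the number of pulses $P$ is implicit, and they evaluate it numerically. The quadratic factor in the number of samples can be removed by the RIP bound of Krahmer, Mendelson and Rauhut [3]. The pulse and bandwidth requirements are of a different nature. A path sees only a one-dimensional projection of the location grid and of the velocity grid, and any RIP argument needs every path to separate all the cells. This leaves open how much is gained when individually ambiguous paths are combined.

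Several neighboring questions have been studied. With exact ranges, $2K+1$ monostatic stations in general position exclude ghost targets [4]. Recovery from band-limited projections is analyzed in [5] for amplitudes common to all directions. Sufficient conditions for imaging direction-dependent reflectivities are given in [6]. Moitra [7] found the sharp separation threshold for a single Vandermonde system, and Chen and Moitra [8] bounded the two-dimensional diffraction limit. Those two thresholds do not depend on $K$. To our knowledge, no matching necessary and sufficient resolution conditions are available for the model of [1].

We give such conditions for worst-case detection of on-grid targets. Let $\Gamma$ be the velocity grid step in Doppler resolution cells, which is proportional to $P$. There are three results.

1. For large $K$ and a large enough velocity grid, no radar tolerates polynomially small noise at polynomial dynamic range once $K\ge(\pi/4+\eta)\Gamma^2$. With $5\pi/16$ in place of $\pi/4$, detection fails at unit dynamic range and exponentially small noise (Theorem 1).
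2. The constant $\pi/4$ is optimal. Below it, if Doppler is unaliased and bandwidth and samples are ample, a suitable antenna placement tolerates polynomially small noise (Theorem 2).
3. On large location grids, on the order of $K$ paths and $\sqrt K$ delay bins per grid step are necessary (Theorem 3). For bounded dynamic range and unaliased Doppler, one explicit array meets the path, bandwidth and pulse bounds together, up to constants and at a constant noise level (Theorem 4).

Some of the tools are borrowed. The link between blocked lines of sight and Diophantine approximation goes back to Pólya's orchard problem [9]. Rational projection directions are classical in discrete tomography [10]. Our cancellation identity is a form of recurrent nonuniform sampling [11], localized by a power of a low-pass kernel as in [7], [8]. The decoder of Theorem 4 uses Doppler focusing [12].

Section II collects known facts and Section III states the model. Sections IV and V establish the pulse threshold. Section VI treats bandwidth and antennas, and Section VII concludes.

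## II. BACKGROUND ON SPARSE RECOVERY AND LATTICE POINTS

We write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and $|\cdot|$ for the Euclidean norm in the plane. A lattice vector is *primitive* if its coordinates are coprime. Every primitive vector belongs to a basis of $\mathbb Z^2$. The Dirichlet kernel is
$$S_p(f)\triangleq\frac1p\sum_{l=0}^{p-1}\mathrm e(lf).$$

**Lemma 1** ([3, Sec. 4], [13, Theorem 6.12]): There are absolute constants $C_1,C_2$ with the following property. Let $\mathbf W\in\mathbb R^{L\times R}$ have entries $w[l+b]/\sqrt L$, where the $w[\cdot]$ are independent standard Gaussians. If
$$L\ge C_1K\max\{\log^2(2K)\log^2(R+L),\ \log(1/\vartheta)\},$$
then with probability at least $1-\vartheta$,
$$\tfrac12\|\mathbf y\|_2^2\le\|\mathbf{Wy}\|_2^2\le\tfrac32\|\mathbf y\|_2^2\quad\text{for all $2K$-sparse }\mathbf y\in\mathbb C^R.\tag{1}$$
If (1) holds, $\mathbf y$ is $K$-sparse and $\|\mathbf z-\mathbf{Wy}\|_2\le\epsilon$, then every minimizer of $\|\hat{\mathbf y}\|_1$ subject to $\|\mathbf z-\mathbf W\hat{\mathbf y}\|_2\le\epsilon$ satisfies $\|\hat{\mathbf y}-\mathbf y\|_2\le C_2\epsilon$.

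The result of [3] applies because $\mathbf W$ consists of columns of a partial circulant matrix of order $R+L$.

**Lemma 2:**

(i) (Minkowski) A compact, convex, origin-symmetric planar set of area 4 contains a primitive lattice vector.

(ii) (Dirichlet) For $g\in\mathbb R^2$ and an integer $B\ge1$, some nonzero $u\in\mathbb Z^2$ satisfies $\|u\|_\infty\le B$ and $|\langle g,u\rangle|\le|g|/B$.

(iii) The sum of $1/|u|$ over the nonzero lattice points with $|u|\le r$ is at most $8r$. Over any $K$ distinct nonzero lattice points it is at most $6\sqrt K$.

*Proof:* Parts (i) and (ii) are classical. For (iii), exactly $8s$ points have sup-norm $s$, which gives the first bound. It also shows that the $k$-th smallest sup-norm is at least $\sqrt{k/8}$, which gives the second. ∎

## III. SIGNAL MODEL

We use the model of [1, Sec. III] with square grids, a common wavelength $\lambda$, and delays rounded to the sampling interval $T_s$. In units of the spacings $d_{loc}$ and $d_{spd}$, the location and velocity grids are
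$$\mathcal X=\{-n_1,\dots,n_1\}^2,\qquad\mathcal V=\{-n_2,\dots,n_2\}^2,$$
where $n_1,n_2\ge1$. Their sizes are $N_1$ and $N_2$, and an element of $\mathcal X\times\mathcal V$ is a *cell*.

There are $M_t$ transmitters at points $t_i$ and $M_r$ receivers at points $r_j$, none on $\mathcal X$. They form $M=M_tM_r$ paths $m=(i,j)$. Each path records $L$ samples from each of $P$ pulses, repeated at interval $T$. With $c_0$ the speed of light, define
$$\rho_m(x)\triangleq\frac{|x-t_i|+|x-r_j|}{2},\quad\Delta\triangleq\frac{2d_{loc}}{c_0T_s},\quad\gamma\triangleq\frac{2d_{spd}T}{\lambda},\quad\Gamma\triangleq P\gamma.$$

On path $m$, location $x$ falls in the delay bin $b_m(x)=\lfloor\Delta\rho_m(x)\rfloor$. The Doppler shift of cell $(x,v)$, in cycles per pulse, is $\langle g_m(x),v\rangle$, where $g_m(x)=-\gamma\nabla\rho_m(x)$. Note that $|g_m(x)|\le\gamma$. The data are
$$\mathbf z_m=\boldsymbol\Psi_m\mathbf s_m+\mathbf n_m=\sum_{x,v}s_m(x,v)\,\mathbf D(\langle g_m(x),v\rangle)\otimes\mathbf w_{i,b_m(x)}+\mathbf n_m,\tag{2}$$
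where $\mathbf D(f)=[\mathrm e(lf)]_{l=0}^{P-1}$ and $\mathbf w_{i,b}=[w_i[b+l]]_{l=0}^{L-1}$. Let $E_m$ be the largest column norm of $\boldsymbol\Psi_m$.

The lower bounds allow arbitrary waveforms. The constructions use independent standard Gaussian samples $w_i[\cdot]$ and assume *unaliased Doppler*, by which we mean
$$\gamma D_2\le\tfrac12,\qquad D_2\triangleq\operatorname{diam}\mathcal V=2\sqrt2\,n_2.\tag{3}$$

A cell is *occupied* if $s_m(x,v)\neq0$ for some $m$. It is *strong* if $|s_m(x,v)|\ge1$ for all $m$. A *$(K,\kappa)$-scene* has at most $K$ occupied cells, and all its reflectivities are bounded in modulus by the dynamic range $\kappa\ge1$.

**Definition 1:** A radar is *$(K,\kappa,\epsilon)$-reliable* if some decoder reports every strong cell and no unoccupied cell, for every $(K,\kappa)$-scene and all noise with $\|\mathbf n_m\|_2\le\epsilon E_m$ on each path.

Reliability is equivalent to the following condition. Whenever a cell is strong in a $(K,\kappa)$-scene $\mathbf s$ and unoccupied in a $(K,\kappa)$-scene $\mathbf s'$,
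$$\|\boldsymbol\Psi_m(\mathbf s_m-\mathbf s'_m)\|_2>2\epsilon E_m\quad\text{for some }m.\tag{4}$$
Indeed, if (4) fails, the midpoint of the two noiseless data vectors is consistent with both scenes. If (4) always holds, the decoder can report the cells that are strong in some scene consistent with the data.

*Remark 1:* The Gram matrix analysis in [1, Sec. IV-A] has no case for distinct cells with equal delay and equal Doppler. Such cells give equal columns, so the guarantee of [1] must be read as assuming that no path has any. The stationary cells then need $N_1$ distinct delay bins. Moreover, two of the $N_2$ Doppler shifts at a given location lie within $1/N_2$ of each other modulo one. If $P\le N_2/2$, their steering vectors have normalized correlation at least $2/\pi$, whereas [1, (24b)] requires less than $1/5$. Hence that guarantee needs $P>N_2/2$.

## IV. A LOWER BOUND ON THE NUMBER OF PULSES

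### A. Masks

The reflectivities are free on each path. One set of reflectors can therefore hide a target from all paths, using a different cancellation on each.

**Definition 2:** An *$\epsilon$-mask* for $g\in\mathbb R^2$ is a finitely supported function $a:\mathbb Z^2\to\mathbb C$ with $a(0)=1$ and
$$\Big|\sum_va(v)\,\mathrm e(t\langle g,v\rangle)\Big|\le\epsilon\quad\text{for all }|t|\le\tfrac12.$$

A mask for $g$ is also a mask for $\theta g$ when $0\le\theta\le1$. Its reflection $a(-\,\cdot)$ is a mask as well.

**Lemma 3:** Let $G\ge\Gamma$, and let $U\subset\mathcal V$ have at most $2K$ points. Suppose that every $g$ with $|g|=G$ has an $\epsilon$-mask supported in $U$ with $|a|\le\kappa$. Then no radar is $(K,\kappa,\epsilon)$-reliable.

*Proof:* Fix a location $x$. Since $|Pg_m(x)|\le G$, each vector $Pg_m(x)$ has such a mask $a_m$. Put
$$\tilde a_m(v)=a_m(v)\,\mathrm e\big(-\tfrac{P-1}2\langle g_m(x),v\rangle\big).$$
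Split $U$ into two sets of at most $K$ points, with $0$ in the first. Let $s_m(x,\cdot)=\tilde a_m$ on the first set and $s'_m(x,\cdot)=-\tilde a_m$ on the second, and let all other entries vanish. The cell $(x,0)$ is strong in $\mathbf s$ and unoccupied in $\mathbf s'$.

Apply Definition 2 with $t=(l-\frac{P-1}2)/P$. In pulse $l$, the two echoes differ by $\mathbf w_{i,b_m(x)}$ times a scalar of modulus at most $\epsilon$. Thus (4) fails. ∎

The next lemma builds a mask from a few adjacent rows of the lattice.

**Lemma 4:** Let $0<\delta\le1/10$ and $X\ge2/\delta$, and put $\epsilon_0=(50/\delta)\pi^{-\delta X}$. Let $(u_1,u_2)$ be a basis of $\mathbb Z^2$ such that $\xi\triangleq\langle g,u_1\rangle$ satisfies $|\xi|\ge1/2$. For some integer $d\le(1+\delta)|\xi|+1$, the vector $g$ has both of the following masks, supported on points $v=ku_1+ju_2$ with $|\langle g,v\rangle|\le X$:

(a) a $2^d\epsilon_0$-mask with $|a|\le2^d$ and $0\le j\le d$;

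(b) a $(d+1)\epsilon_0$-mask with $|a|\le1$ and $-d/2\le j\le d$.

*Proof:* Let $\zeta=\langle g,u_2\rangle$ and $r=\lfloor\delta X\rfloor\ge2$. Define
$$\Phi(y)=\Big(\frac{\sin(\pi y/X)}{\pi y/X}\Big)^r,\qquad Q(z)=\prod_{|\ell|\le(1+\delta)|\xi|/2}\big(1-z\,\mathrm e(-\ell\zeta/\xi)\big)=\sum_{j=0}^dq_jz^j.$$
Then $d\le(1+\delta)|\xi|+1$, $q_0=1$ and $\sum_j|q_j|\le2^d$. Also $|\Phi|\le\Phi(0)=1$, and the Fourier transform $\hat\Phi$ is continuous and supported in $[-\delta/2,\delta/2]$.

For an index $j_0$ with $q_{j_0}\ne0$, set
$$a(ku_1+ju_2)=\frac{q_{j+j_0}}{q_{j_0}}\,\Phi(k\xi+j\zeta),\qquad k\in\mathbb Z,\quad-j_0\le j\le d-j_0,$$
and $a=0$ elsewhere. Poisson summation gives
$$\sum_k\Phi(k\xi+j\zeta)\,\mathrm e\big(t(k\xi+j\zeta)\big)=\frac1{|\xi|}\sum_\ell\hat\Phi(\ell/\xi-t)\,\mathrm e(\ell j\zeta/\xi).$$
For $|t|\le1/2$, only indices with $|\ell|\le(1+\delta)|\xi|/2$ contribute, and for these $Q(\mathrm e(\ell\zeta/\xi))=0$. Summing over $j$ yields $\sum_va(v)\mathrm e(t\langle g,v\rangle)=0$.

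Now discard the points with $|k\xi+j\zeta|>X$. Since $|\Phi(y)|\le(X/(\pi|y|))^r$ and $\delta X\le3(r-1)$, the discarded values of $|\Phi|$ in one row sum to at most
$$2\pi^{-r}\Big(1+\frac{X}{|\xi|(r-1)}\Big)\le\frac{14}{\delta}\pi^{-r}\le\epsilon_0.$$
Taking $j_0=0$ proves (a). For (b), let $j_0$ maximize $|q_j|$, and reflect the mask if $j_0>d/2$. ∎

### B. The Lower Bound

**Theorem 1:** For every $\eta\in(0,1)$ there are $c,K_0>0$ such that the following hold for $K\ge K_0$, with any number and placement of antennas, any waveforms, and any $L$ and $\Delta$.

(a) If $K\ge(5\pi/16+\eta)\Gamma^2$ and $n_2\ge2\sqrt K$, the radar is not $(K,1,\exp(-cK))$-reliable.

(b) If $K\ge(\pi/4+\eta)\Gamma^2$, $K_0\le\kappa\le2^{\sqrt K}$ and $n_2\ge2\sqrt K(\log_2\kappa)^{1/4}$, the radar is not $\big(K,\kappa,\exp(-c(\log\kappa)^{5/4})\big)$-reliable.

*Proof:* See Appendix A. ∎

*Remark 2:* Part (a) does not depend on the presence of weak reflectors. Every number in the unit disk is a difference of two numbers of modulus one. With twice as many targets, the two scenes can therefore be chosen with all nonzero reflectivities of modulus exactly one, on every path.

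*Remark 3:* The scenes in Theorem 1 place their targets in one location cell. The same masks also apply to stationary targets at distinct locations. Suppose that the waveforms have bandwidth $W$, that delays are not rounded, and that the plane-wave approximation is used. A grid offset $v$ then multiplies the echo spectrum by a constant phase times $\mathrm e(t\langle g,v\rangle)$, where $|t|\le1/2$ and $|g|\le2d_{loc}W/c_0$. In that model, with noise measured against the norm of a full echo, Theorem 1 holds with $\Gamma=2d_{loc}W/c_0$ and with $n_1$ in place of $n_2$.

## V. OPTIMALITY OF THE CONSTANT

The constant $\pi/4$ is attained by paths whose Doppler vectors are almost, but not exactly, perpendicular to short lattice vectors. On such a path, the rows of the velocity grid collapse to narrow, equally spaced clusters. A filter can suppress all other rows at once. The number of pulses it needs depends only on the row spacing and on the number of reflectors in the target's own row.

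**Theorem 2:** For every $\eta\in(0,\pi/4)$ there are $C,\Gamma_0>0$ with the following property. Assume (3), $\Gamma\ge\Gamma_0$ and $K\le(\pi/4-\eta)\Gamma^2$. For every $\kappa\ge1$ and every location grid, there is a placement with $M_t=M_r\le4\Gamma^2$ such that, for each sufficiently large $\Delta$, the radar with Gaussian waveforms is
$$\big(K,\ \kappa,\ (\kappa PN_2)^{-C}\big)\text{-reliable}$$
with probability tending to one as $L\to\infty$.

*Proof:* See Appendix B. ∎

**Corollary 1:** Fix $\beta>1$, $0<\gamma_0\le1/3$ and $\eta\in(0,1)$. Let $N_2$ be of order $K^\beta$, and let $\gamma=\gamma_0/\sqrt{N_2}$ and $\kappa=N_2$. Define
$$P^*\triangleq\frac2\gamma\sqrt{\frac K\pi}=\frac{2}{\gamma_0}\sqrt{\frac{KN_2}{\pi}}.$$
If $P\le(1-\eta)P^*$, then for every fixed $C$ and all large $K$, no radar is $(K,\kappa,N_2^{-C})$-reliable. If $P=\lceil(1+\eta)P^*\rceil$, then for some fixed $C$ and all large $K$, such a radar exists.

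*Proof:* The first claim follows from Theorem 1(b), because $\exp(-c(\log N_2)^{5/4})$ decays faster than any power of $N_2$. The second follows from Theorem 2, because (3) holds and eventually $P\le N_2$. ∎

*Remark 4:* The design in Theorem 2 uses distant, precisely placed antennas and a large bandwidth. Its purpose is to show that the constant cannot be improved. The next section gives up the constant in exchange for economy in the other resources.

## VI. BANDWIDTH AND NUMBER OF ANTENNAS

### A. Necessary Conditions

For locations, the square-root law holds with exact bistatic ranges and without noise.

**Theorem 3:** Let $B=\lceil4\Delta\rceil$ and assume $\sqrt{N_1}\ge16MB^3$. If
$$2K\ge\min\{M+1,\ (2B+1)^2\},$$
then no placement and no waveforms make the radar $(K,1,0)$-reliable. The failure occurs for stationary targets at distinct locations.

*Proof:* Put $n=\sqrt{N_1}$. We remove three kinds of points $x$ from $\mathcal X$.

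- Points for which $x+\{-B,\dots,B\}^2\not\subset\mathcal X$. There are at most $4Bn$.
- Points within distance $B^3$ of an antenna. There are at most $18MB^6$.
- Points that uniquely minimize some $\rho_m$ on $x+\mathbb Zu$, for some lattice vector with $0<\|u\|_\infty\le B$. There are at most $4B^2$ choices of $\pm u$, and for each at most $2Bn$ cosets of $\mathbb Zu$ meet $\mathcal X$. This gives at most $8MB^3n$ points.

Since $n\ge16MB^3$, the total is less than $n^2$. Fix a remaining point $x$.

For a path $m$, let $\phi=\Delta\rho_m$, a convex function with $|\nabla\phi(x)|\le\Delta$. Lemma 2(ii) gives $u$ with $0<\|u\|_\infty\le B$ and $|\langle\nabla\phi(x),u\rangle|\le1/4$. Convexity and the inequality $|z+u|\le|z|+\langle z,u\rangle/|z|+|u|^2/(2|z|)$ give
$$0\le\phi(x\pm u)-\phi(x)\mp\langle\nabla\phi(x),u\rangle\le\frac{\Delta|u|^2}{2B^3}\le\frac14.$$
Both values $\phi(x\pm u)$ are thus within $1/2$ of $\phi(x)$, so they cannot lie on opposite sides of the bin of $x$. By convexity they cannot both lie below it. If both lay above it, $x$ would uniquely minimize $\phi$ on $x+\mathbb Zu$. Hence some $y_m\in\{x+u,x-u\}$ has $b_m(y_m)=b_m(x)$.

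The cells $(x,0)$ and $(y_m,0)$ have equal columns on path $m$. The vector with entries $1$ and $-1$ at these cells is therefore in the kernel of $\boldsymbol\Psi_m$. Over all paths, at most $\min\{M+1,(2B+1)^2\}\le2K$ cells are used. Splitting them between two scenes as in Lemma 3 violates (4) with $\epsilon=0$. ∎

### B. An Order-Optimal Design

Place all antennas on a circle of radius $R_0\ge15n_1$ about the origin. Put transmitter $i$ and receiver $j$ at the polar angles
$$\theta_i=\frac{i-1}{2M},\qquad\theta'_j=\frac{j-1}{2M_r}.\tag{5}$$
This is the usual nested MIMO arrangement, applied to angles. All delays fall within $R=\lceil3\Delta n_1\rceil+2$ consecutive bins.

**Theorem 4:** There are absolute constants $C,c>0$ with the following property. Assume (3), the placement (5), Gaussian waveforms, and
$$M\ge CK,\qquad\Delta\ge C\sqrt K,\qquad\Gamma\ge C\sqrt K\log(4\kappa),$$
$$L\ge CK\max\{\log^2(2K)\log^2(R+L),\ \log(M_t/\vartheta)\}.$$
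Then, with probability at least $1-\vartheta$, the radar is $\big(K,\kappa,c/\sqrt{\log(4\kappa)}\big)$-reliable. The decoder solves one $\ell_1$ program per path and cell, and takes a majority vote over the paths.

*Proof:* See Appendix C. ∎

*Remark 5:* Fix $\kappa$ and take the largest $\gamma$ allowed by (3). Theorem 4 then uses $\mathcal O(\sqrt K)$ antennas, $\mathcal O(\sqrt{KN_1})$ delay bins and $\mathcal O(\sqrt{KN_2})$ pulses. Theorems 1(a) and 3 show that the orders of $M$, $\Delta$ and $P$ cannot be lowered on sufficiently large grids. Compared with Remark 1, the bandwidth falls by a factor of order $\sqrt{N_1/K}$ and the number of pulses by a factor of order $\sqrt{N_2/K}$. In exchange, only the cells are recovered. Two targets that coincide in delay and Doppler on a path cannot have their reflectivities separated there.

## VII. CONCLUSIONS

With path-dependent reflectivities, worst-case detection of $K$ targets on a large planar grid requires a resolution about $\sqrt K$ times finer than the grid step. For bounded dynamic range and unaliased Doppler, that resolution is also sufficient. In the polynomial regime of Corollary 1, the exact threshold for the number of pulses is $(2/\gamma)\sqrt{K/\pi}$.

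Two questions remain. For a fixed dynamic range, our results only place the transition between $K=\pi\Gamma^2/4$ and $K=5\pi\Gamma^2/16$, a gap of about 12% in $P$. We have also not determined whether the mixed $\ell_2/\ell_1$ program used in [1] attains these limits.

## APPENDIX A
## PROOF OF THEOREM 1

We verify the hypothesis of Lemma 3. Choose $\delta\le1/10$ small in terms of $\eta$, and then $K_0$ large in terms of $\delta$. Implied constants are absolute.

Given $g$ with $|g|=G$, let $\omega$ be a unit vector perpendicular to $g$ in the closed upper half-plane, and put $y(v)=\langle\omega,v\rangle/G$. The map $v\mapsto(\langle g,v\rangle,y(v))$ has determinant $\pm1$. For a basis $(u_1,u_2)$ and $v=ku_1+ju_2$, we therefore have $\xi y(v)-y(u_1)\langle g,v\rangle=\pm j$. When applying Lemma 4, we choose the sign of $u_2$ so that
$$y(v)=\frac{j}{|\xi|}+\frac{y(u_1)\langle g,v\rangle}{\xi}.$$
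Every support point of the resulting mask then satisfies
$$\Big|y(v)-\frac j{|\xi|}\Big|\le\frac{|y(u_1)|X}{|\xi|},\qquad|v-Gy(v)\omega|\le\frac XG.\tag{6}$$

**Part (a).** Set $G^2=K/(5\pi/16+\eta)$, so that $G\ge\Gamma$, and set $X=\delta G^2/2$. Let $u_1$ be a coordinate unit vector with $|\xi|\ge G/\sqrt2$. Then $|y(u_1)|\le1/G$ and $d/|\xi|\le1+2\delta$.

Take the mask of Lemma 4(b). By (6), its support satisfies
$$-\tfrac12-2\delta\le y(v)\le1+3\delta,\qquad|v-Gy(v)\omega|\le\delta G.$$
Let $\Omega$ be the union of the upper half-disk of radius $G$ and the disk of radius $G/2$. Its area is $5\pi G^2/8$. For every direction of $g$, the support lies in the set $U$ of lattice points within $4\delta G$ of $\Omega$.

Counting unit squares centered at these points gives $|U|\le(5\pi/8+\mathcal O(\delta))G^2\le2K$. Also $U\subset\mathcal V$, since $(1+4\delta)G\le2\sqrt K$. The mask is bounded by one, and its error is at most
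$$(d+1)(50/\delta)\,\pi^{-\delta^2G^2/2}\le\exp(-cK).$$

**Part (b).** We now use one-sided masks, which removes the lower half of $\Omega$. Their coefficients are controlled by adapting the basis to $g$. Set
$$G^2=\frac K{\pi/4+\eta},\qquad H=\tfrac12\log_2\kappa,\qquad A=H^{1/4},\qquad X=\delta AH.$$
Then $G\ge\Gamma$, $H\le\sqrt K/2\le G$, and $A\ge1/\delta$ by the choice of $K_0$. Lemma 2(i) gives a primitive $u_1$ with
$$|\xi|=|\langle g,u_1\rangle|\le H,\qquad|y(u_1)|\le1/H.$$
In particular, $|u_1|\le H/G+G/H\le2G/H$. There are three cases.

*Case (i): $|\xi|>A$.* Take the mask of Lemma 4(a). Here $d/|\xi|\le1+2\delta$ and $X/G\le\delta G$, and (6) gives $-\delta\le y(v)\le1+3\delta$. The support lies in the set $U_1$ of lattice points within $4\delta G$ of the upper half-disk of radius $G$. This set has at most $(\pi/2+\mathcal O(\delta))G^2$ points.

*Case (ii): $1/2\le|\xi|\le A$.* Take the mask of Lemma 4(a) again. Now $d\le4|\xi|$ and $d\le2A$, so (6) gives $|y(v)|\le4+2\delta A\le A$. The support therefore satisfies
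$$|\det(u_1,v)|\le2A,\qquad|v|\le2AG.\tag{7}$$

*Case (iii): $|\xi|<1/2$.* Let $J=\lfloor AH\rfloor$. Set $a(ju_1)=(-1)^j\binom{2J}{J+j}/\binom{2J}J$ for $|j|\le J$, and $a=0$ elsewhere. Then $|a|\le1$, the support satisfies (7), and for $|t|\le1/2$,
$$\Big|\sum_va(v)\mathrm e(t\langle g,v\rangle)\Big|=\frac{(2-2\cos2\pi t\xi)^J}{\binom{2J}J}\le(2J+1)2^{-J}.$$

Let $U_2$ be the set of lattice points satisfying (7) for some primitive $u_1$ with $|u_1|\le2G/H$. For each $u_1$, these points lie on at most $5A$ lines, with at most $5AG/|u_1|$ points on each. By Lemma 2(iii),
$$|U_2|\le25A^2G\cdot\frac{16G}H=\frac{400\,G^2}{\sqrt H}\le\delta G^2.$$

Thus $U=U_1\cup U_2$ supports a mask for every $g$ with $|g|=G$, and $|U|\le(\pi/2+\mathcal O(\delta))G^2\le2K$. Its points have norm at most $2AG\le2\sqrt K(\log_2\kappa)^{1/4}$, so $U\subset\mathcal V$. In the first two cases $d\le2H$, so all masks are bounded by $2^{2H}=\kappa$. Their errors are at most
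$$\max\Big\{2^{2H}\frac{50}\delta\,\pi^{-\delta^2H^{5/4}},\ (2J+1)2^{-J}\Big\}\le\exp(-\delta^2H^{5/4})$$
for large $H$, because $\log\pi>1$. Lemma 3 completes the proof. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Choose $\delta$ small in terms of $\eta$, and $\Gamma_0\ge\delta^{-2}$ large. Put
$$\alpha=(8\kappa P^2)^{-1}(10PN_2)^{-1/\delta}.$$

*Placement.* Let $\mathcal U$ contain one vector from each pair $\pm u$ of primitive vectors with $\delta\Gamma\le|u|\le\Gamma$. Then $|\mathcal U|\le4\Gamma^2$. For $u\in\mathcal U$, let $p_u=\lceil|u|/\gamma\rceil+1$, so that
$$|u|/\gamma+1\le p_u\le(1+\delta)|u|/\gamma\le2P.$$
Define $u^\perp$ by $\langle u^\perp,v\rangle=\det(u,v)$, and put $g_u=u^\perp/p_u+2\alpha u/|u|$. Since $\gamma-|u|/p_u\ge\gamma/p_u\ge1/(2P^2)\ge2\alpha$, we have $|g_u|\le\gamma$. Hence $g_u=\gamma(\omega_1+\omega_2)/2$ for two unit vectors $\omega_1,\omega_2$.

Place a transmitter in direction $\omega_1$ and a receiver in direction $\omega_2$, so far away that their path $m=m(u)$ has $|g_m(x)-g_u|<\alpha$ on all of $\mathcal X$. At every location we then have
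$$g_m(x)=u^\perp/p_u+h,\qquad|h|\le3\alpha,\qquad\langle h,u\rangle\ge\alpha.\tag{8}$$

For $x\ne x'$, the transmitter positions with $\rho_m(x)=\rho_m(x')$ form a null set. A small displacement therefore makes $\rho_m$ injective on $\mathcal X$ while preserving (8). For large $\Delta$, the map $b_m$ is injective too.

By the law of large numbers, the Gram matrix of the vectors $\mathbf w_{i,b_m(x)}/\sqrt L$, $x\in\mathcal X$, tends to the identity as $L\to\infty$. We work on the event that its eigenvalues lie in $[1/2,3/2]$ for every path $m(u)$.

*Choice of a path.* Let $(x,v_0)$ be strong in $\mathbf s$ and unoccupied in $\mathbf s'$. Let $V$ be the set of nonzero $v$ such that $(x,v_0+v)$ is occupied in either scene. Then $|V|<2K$, and $|v|\le D_2\le N_2$ on $V$.

Put $\nu_u=|V\cap\mathbb Zu|$. We claim that
$$(\nu_u+1)p_u\le P\quad\text{for some }u\in\mathcal U.\tag{9}$$
Otherwise $\nu_u\ge\lfloor P/p_u\rfloor\ge\lfloor\Gamma'/|u|\rfloor$ on $\mathcal U$, where $\Gamma'=\Gamma/(1+\delta)$. The sum of $\lfloor\Gamma'/|u|\rfloor$ over all primitive pairs $\pm u$ is half the number of nonzero lattice points of norm at most $\Gamma'$. By Lemma 2(iii), the pairs with $|u|<\delta\Gamma$ contribute at most $4\delta\Gamma^2$. The sets $V\cap\mathbb Zu$ are disjoint, so
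$$|V|\ge\frac\pi2\Gamma'^2-\mathcal O(\Gamma)-4\delta\Gamma^2>2K.$$
This contradiction proves (9).

Fix $u$ satisfying (9), and write $p=p_u$, $\nu=\nu_u$ and $m=m(u)$. Note that $\nu+1\le P/p\le\Gamma/|u|\le1/\delta$.

*The filter.* For $v\in V$, let $f_v=\langle g_m(x),v\rangle=\det(u,v)/p+\langle h,v\rangle$. Define
$$F(f)=S_p(f)^{\nu+1}\prod_{v\in V\cap\mathbb Zu}\frac{\mathrm e(f)-\mathrm e(f_v)}{1-\mathrm e(f_v)}.$$
This is a polynomial in $\mathrm e(f)$ of degree $(\nu+1)p-1\le P-1$, say $F(f)=\sum_lF_l\,\mathrm e(lf)$. It satisfies $F(0)=1$, and $F(f_v)=0$ for $v\in V\cap\mathbb Zu$.

For these $v$, (8) gives $\alpha\le|f_v|\le3\alpha D_2\le1/2$. Each factor in the product is therefore at most $1/\alpha$ in modulus, and $|F|\le\alpha^{-\nu}$ everywhere.

For $v\in V\setminus\mathbb Zu$, condition (3) gives $0<|\det(u,v)|/p\le\gamma D_2\le1/2$. Hence $S_p$ vanishes at $\det(u,v)/p$. Since $|S_p'|\le\pi P$,
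$$|F(f_v)|\le\alpha^{-\nu}(10PN_2\alpha)^{\nu+1}\le\alpha(10PN_2)^{1/\delta}=\frac1{8\kappa P^2}.$$

*Separation.* Let $\mathbf y=\sum_v(s_m-s'_m)(x,v)\,\mathbf D(\langle g_m(x),v\rangle)$. Using $K\le\Gamma^2\le P^2$, we obtain
$$\Big|\sum_lF_l\,\mathrm e(-l\langle g_m(x),v_0\rangle)\,y_l\Big|\ge1-\frac{2K\cdot2\kappa}{8\kappa P^2}\ge\frac12.$$
By Parseval's identity, $\|(F_l)\|_2\le\alpha^{-\nu}$, so $\|\mathbf y\|_2\ge\alpha^{1/\delta}/2$. The Gram bounds, applied pulse by pulse, give
$$\|\boldsymbol\Psi_m(\mathbf s_m-\mathbf s'_m)\|_2^2\ge\tfrac12L\|\mathbf y\|_2^2,\qquad E_m^2\le\tfrac32LP.$$
Thus (4) holds whenever $\epsilon<\alpha^{1/\delta}/(4\sqrt{3P})$. This covers $\epsilon=(\kappa PN_2)^{-C}$ for a constant $C$ depending only on $\eta$. ∎

## APPENDIX C
## PROOF OF THEOREM 4

We first show that few paths are nearly blind to a given displacement.

**Lemma 5:** Consider the placement (5). Let $\omega$ be a unit vector and $\mu$ a probability measure on the disk $|y|\le R_0/10$. Put $G_m=\int\langle\omega,-\nabla\rho_m(y)\rangle\,d\mu(y)$. Then for all $t\ge0$,
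$$\#\{m:|G_m|\le t\}\le5+144Mt.$$

*Proof:* For $\theta\in[0,1/2]$, let $\varphi(y,\theta)$ and $\ell(y,\theta)$ be the polar angle and the length of $R_0(\cos\theta,\sin\theta)-y$. Then
$$|\varphi-\theta|\le\arcsin0.1,\qquad\partial_\theta\varphi=R_0\cos(\varphi-\theta)/\ell\in[0.9,\ 1.12].$$
All values of $\varphi$ thus lie in one interval of length less than $\pi/4$. If $\psi$ is the polar angle of $\omega$, then
$$G_m=\frac{f(\theta_i)+f(\theta'_j)}2,\qquad f(\theta)=\int\cos(\varphi(y,\theta)-\psi)\,d\mu(y).$$

On that interval, at least one of $\cos(\varphi-\psi)$ and $\sin(\varphi-\psi)$ has constant sign and modulus at least $\sin(\pi/8)>0.38$. If the cosine does, then $|G_m|>0.38$ for all $m$ and the claim follows. If the sine does, then $f$ is monotone with $1/3\le|f'|\le9/8$.

In the latter case, the values $f(\theta_i)$ span at most $9/(16M_r)$. The receivers that occur in a path with $|G_m|\le t$ therefore lie in an arc of angle $12t+27/(16M_r)$, so there are at most $5+24M_rt$ of them. For each such receiver, the transmitters involved lie in an arc of angle $12t$, so there are at most $\min\{M_t,1+24Mt\}$. The total is at most $5(1+24Mt)+24M_rtM_t=5+144Mt$. ∎

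*The decoder.* Let $\mathbf W_i$ have columns $\mathbf w_{i,b}/\sqrt L$, where $b$ ranges over the $R$ bins. By Lemma 1 and a union bound, all $\mathbf W_i$ satisfy (1) with probability at least $1-\vartheta$. We work on this event.

Let $k=\lceil\log_2(4\kappa)\rceil\ge2$ and $p=\lfloor P/k\rfloor\ge P/(2k)$. Let $F(f)=S_p(f)^k=\sum_{l<P}F_l\,\mathrm e(lf)$. Then
$$F(0)=1,\qquad\sum_l|F_l|^2\le\frac1p,\qquad|F(f)|\le(2p|f|)^{-k}\quad\text{for }|f|\le\tfrac12.$$

To test a cell $(x_0,v_0)$ on path $m$, put $f_0=\langle g_m(x_0),v_0\rangle$ and add the received pulses with weights $F_l\,\mathrm e(-lf_0)/\sqrt L$. The result is $\mathbf W_i\mathbf y$ plus noise, where
$$y_b=\sum_{(x,v):\,b_m(x)=b}s_m(x,v)\,F(\langle g_m(x),v\rangle-f_0).$$
The vector $\mathbf y$ is $K$-sparse, and the noise has norm at most $\epsilon E_m/\sqrt{pL}\le\epsilon\sqrt{3k}$. For $\epsilon=c/\sqrt{\log(4\kappa)}$ with $c$ small, Lemma 1 yields an estimate with $\|\hat{\mathbf y}-\mathbf y\|_2<1/4$.

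Path $m$ votes for the cell if $|\hat y_{b_m(x_0)}|>1/2$. The cell is reported if more than half of the paths vote for it.

*Correctness.* Call a path *good* if both of the following hold:

(i) no occupied location other than $x_0$ falls in bin $b_m(x_0)$;

(ii) $\sum_v|F(\langle g_m(x_0),v-v_0\rangle)|\le1/(4\kappa)$, where the sum is over the occupied cells $(x_0,v)$ with $v\ne v_0$.

On a good path, $|y_{b_m(x_0)}-s_m(x_0,v_0)|\le1/4$. Such a path votes for a strong cell and against an unoccupied one. It remains to show that most paths are good.

For an occupied location $x\ne x_0$, apply Lemma 5 with $\omega$ along $x-x_0$ and $\mu$ uniform on the segment $[x_0,x]$. Then $|\rho_m(x)-\rho_m(x_0)|=|x-x_0||G_m|$. Hence $x$ shares a bin with $x_0$ on at most $5+144M/(\Delta|x-x_0|)$ paths.

For an occupied cell $(x_0,v)$ with $v\neq v_0$, put $f_{m,v}=\langle g_m(x_0),v-v_0\rangle$. By (3), $|f_{m,v}|\le1/2$. Since $2^k\ge4\kappa$, a path violating (ii) satisfies
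$$1\le\sum_v\min\{1,4\kappa|F(f_{m,v})|\}\le\sum_v\min\{1,(p|f_{m,v}|)^{-2}\}.$$
Apply Lemma 5 with $\omega$ along $v-v_0$ and $\mu$ the point mass at $x_0$. Then $|f_{m,v}|=\gamma|v-v_0||G_m|$, and
$$\sum_m\min\{1,(p|f_{m,v}|)^{-2}\}\le\int_0^1\Big(5+\frac{144M\,\tau^{-1/2}}{p\gamma|v-v_0|}\Big)d\tau=5+\frac{288M}{p\gamma|v-v_0|}.$$

Summing over the occupied locations and velocities with Lemma 2(iii), the number of paths that are not good is at most
$$5K+\frac{864M\sqrt K}{\Delta}+\frac{1728M\sqrt K}{p\gamma}.$$
Since $p\gamma\ge\Gamma/(2k)$, this is less than $M/2$ when $C$ is large enough. ∎

## REFERENCES

[1] Li, B., and Petropulu, A. P., "Distributed MIMO radar based on sparse sensing: Analysis and efficient implementation," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 51, no. 4, 2015.

[2] Gogineni, S., and Nehorai, A., "Target estimation using sparse modeling for distributed MIMO radar," *IEEE Transactions on Signal Processing*, vol. 59, no. 11, pp. 5315–5325, 2011.

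[3] Krahmer, F., Mendelson, S., and Rauhut, H., "Suprema of chaos processes and the restricted isometry property," *Communications on Pure and Applied Mathematics*, vol. 67, no. 11, 2014.

[4] Shi, Q., Liu, L., Zhang, S., and Cui, S., "Device-free sensing in OFDM cellular network," arXiv:2108.09177.

[5] Dossal, C., Duval, V., and Poon, C., "Sampling the Fourier transform along radial lines," arXiv:1612.06752.

[6] Borcea, L., and Kocyigit, I., "A multiple measurement vector approach to synthetic aperture radar imaging," arXiv:1708.01343.

[7] Moitra, A., "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proceedings of the ACM Symposium on Theory of Computing*, 2015.

[8] Chen, S., and Moitra, A., "Algorithmic foundations for the diffraction limit," arXiv:2004.07659.

[9] Pólya, G., "Zahlentheoretisches und Wahrscheinlichkeitstheoretisches über die Sichtweite im Walde," *Archiv der Mathematik und Physik*, vol. 27, 1918.

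[10] Katz, M. B., *Questions of Uniqueness and Resolution in Reconstruction from Projections*, Springer, 1978.

[11] Yen, J. L., "On nonuniform sampling of bandwidth-limited signals," *IRE Transactions on Circuit Theory*, vol. 3, no. 4, 1956.

[12] Bar-Ilan, O., and Eldar, Y. C., "Sub-Nyquist radar via Doppler focusing," *IEEE Transactions on Signal Processing*, vol. 62, no. 7, 2014.

[13] Foucart, S., and Rauhut, H., *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
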